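# Generic metric regularity of probabilistic constraints with definable data: sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of probabilistic constraints on a compact set of decisions in $\mathbb R^m$. The data have closed graphs and are definable in an o-minimal structure. The distribution is a definable image of a density on a cube, and this density need not be definable. No convexity or continuity of the probability functions is assumed.

If the density is smooth of order $m-1$, then for almost all probability levels the system is metrically regular at every feasible point. Every lower Hölder order fails, even for independent right-hand sides. Above the threshold we bound the dimension of the exceptional set and the tail of the regularity modulus, with optimal exponents.

If instead the levels are prescribed and avoid an explicit resonance set, then almost every smooth perturbation (from a specified family) of a positive Lipschitz density is regular, whatever the value of $m$. The resonance set cannot be reduced, and no Hölder exponent below one works for all $m$. Stability results for feasible sets and, under almost every linear change of a Lipschitz objective, for solutions follow.

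**Keywords:** stochastic programming, probabilistic constraints, metric regularity, o-minimal structures, Sard's theorem, quantitative stability

**AMS subject classifications:** 90C15, 90C31, 49J53, 03C64, 58K05

## 1 Introduction

Many decisions have to be taken before a random quantity is observed, and are acceptable only if they meet the resulting requirements with high probability. Let $x\in\mathbb R^m$ be the decision, $\mu$ the distribution of the random vector in $\mathbb R^s$, and $H_j(x)$ the set of outcomes for which the $j$-th requirement is met. Given an objective $g$, a set $C$ of admissible decisions and levels $p\in(0,1)^d$, one obtains the program

$$\mathbf P(\mu)\qquad \min\{g(x)\mid x\in C,\ \mu(H_j(x))\ge p_j,\ j=1,\dots,d\}.$$

We write $\theta_\mu(x)=(\mu(H_j(x)))_{j=1}^d$ and $M_p(\mu)=\{x\in C\mid\theta_\mu(x)\ge p\}$.

Since $\mu$ is usually estimated or discretized, one needs to know how $\mathbf P(\mu)$ reacts to a change of measure. The stability theory of Römisch and Schultz [18], [19] and of Henrion and Römisch [11], [12] rests on *metric regularity* of the constraints at a point $x^0\in M_p(\mu)$. This means that, for some constant $a$,

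$$\operatorname{dist}(x,M_q(\mu))\le a\,\|(q-\theta_\mu(x))_+\|_\infty \tag{1}$$

for all $x\in C$ near $x^0$ and all $q$ near $p$. In convex models, (1) follows from a Slater condition [18]. For nonconvex models with random right-hand sides, [11] derives it from a growth condition, or from a positivity property of the density combined with a constraint qualification. Such conditions must be imposed globally or tested at the unknown solutions.

In deterministic optimization one can show instead that regularity fails only exceptionally. For smooth data this comes from Sard's theorem [20]. For nonsmooth data definable in an o-minimal structure it is Ioffe's theorem [14] (see also [3]). Probability functions fit neither setting directly: they can be discontinuous, and integration leads out of the structure of the data. If the sets and the density are globally subanalytic, then $\theta_\mu$ is definable in a larger structure [5], [6], and [14] even yields a definable exceptional set. This route is taken for expectations in [4]. It does not cover the normal density, or a density that is merely known to be smooth.

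This paper determines how much smoothness of $\mu$ is needed. Throughout, $C$ is compact and definable, and the $H_j$ have closed definable graphs. The measure is *tame of class $k$*, that is, a definable image of a density of Hölder order $k$ on a cube (Definition 2.2). Normal, lognormal, gamma, Dirichlet and Student distributions are tame of every class, in the structure generated by the exponential function.

The first main result concerns a given measure (Theorem 3.3). If $k\ge m-1$, then for almost every $p$ the constraints are metrically regular at all feasible points. If $k>m-1$, the exceptional levels have box dimension at most $d-1+m/(k+1)$, and the levels with modulus above $t$ have measure $O(t^{-(k+1-m)/k})$. The threshold and both exponents are optimal (Proposition 3.4).

The second main result concerns a given level (Theorem 3.6). Here the required smoothness does not grow with $m$. Suppose that the density is Lipschitz with a definable zero set, and that $p$ is *nonresonant*, as it is whenever $\sum_j(1-p_j)<1$. Then multiplying the density by a small random analytic factor gives regularity at the level $p$ almost surely. Every resonant level fails for suitable data, and every Hölder exponent below one fails for large $m$ (Examples 3.8 and 3.9).

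Both results depend on a representation proved in Section 2. Finitely many reparametrizations of the decision, independent of the density, make the probability functions one derivative smoother than the density, up to the boundary. Moreover, the linear relations among their values and derivatives, viewed as functionals of the density, are definable. In the second result this property replaces Sard's theorem, which is unavailable at such low smoothness. Section 4 gives the consequences for stability. The regularity results are generic: they do not certify a particular pair $(\mu,p)$, and their constants are not explicit.

## 2 A smooth representation of probability functions

### 2.1 Basics from o-minimal geometry

We fix an o-minimal structure on the real field, and *definable* refers to this structure. Examples are the semialgebraic sets and the structure $\mathbb R_{\exp}$ generated by the exponential function [23]. We use the following facts from [8]. A definable set is a finite disjoint union of definable $C^r$ manifolds, for every finite $r$. In a definable family of sets, the number of connected components is bounded and the dimension is a definable function of the parameter.

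Our standing assumption is

**(A)** *$C\subseteq\mathbb R^m$ is compact and definable, and each $H_j:C\rightrightarrows\mathbb R^s$ has a closed definable graph.*

By Fatou's lemma, the components of $\theta_\mu$ are then upper semicontinuous for every probability measure $\mu$.

Put $I=(0,1)$ and $Q=[0,1]^m$. A *basic cell* in $\mathbb R^\ell$ is a product of $\ell$ factors, each equal to $I$ or $\{0\}$. A continuous map from a basic cell to $\mathbb R^\ell$ is *cellular* if its $i$-th component depends only on the first $i$ variables and is strictly increasing in the $i$-th one. Cellular maps are injective. We need the Yomdin–Gromov lemma, extended to o-minimal structures by Pila and Wilkie [17], in the following form.

**Theorem 2.1 (Binyamini and Novikov [2])** *Let $X\subseteq\mathbb R^\ell$ and $F:X\to\mathbb R^q$ be bounded and definable, and let $r\in\mathbb N$. Then $X$ is the union of the images of finitely many definable cellular maps $\phi$ such that $\phi$ and $F\circ\phi$ are $C^r$ with bounded derivatives up to order $r$.*

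We may assume that $\phi$ and $F\circ\phi$ have definable $C^r$ extensions to $\mathbb R^\ell$. To see this, apply the theorem with $r+1$, extend to the closed cell by continuity, and then use higher order reflections and a semialgebraic $C^r$ cut-off.

For $k=l+\beta$ with an integer $l\ge0$ and $0<\beta\le1$, let $\mathcal C^k$ denote the functions whose derivatives of order $l$ exist and are $\beta$-Hölder. Thus $\mathcal C^1$ means Lipschitz. By $\mathcal C^0$ we denote the continuous functions. The symbol $C^r$ keeps its usual meaning.

**Definition 2.2** *A probability measure $\mu$ on $\mathbb R^s$ is tame of class $k$ if there are a cube $U=[0,1]^n$, a definable set $D\subseteq U$, a definable map $T:D\to\mathbb R^s$ and a nonnegative $\rho\in\mathcal C^k(U)$ such that*

$$\mu(B)=\int_{T^{-1}(B)}\rho(u)\,du\qquad\text{for all Borel sets }B.$$

*We call $\rho$ the reference density.*

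A nonnegative $\mathcal C^k$ function restricted to a bounded definable set gives, after normalization, such a measure. The following measures are tame of every class:

- Those with a Schwartz density, such as nondegenerate normal distributions and their finite mixtures. Take $T(u)_i=(1-u_i)^{-1}-u_i^{-1}$.
- Those with a bounded definable density of bounded support. They are projections of the uniform distribution on the subgraph.
- Products and definable images of the above, including singular normal and finitely supported distributions. In $\mathbb R_{\exp}$ one also obtains the lognormal, gamma, Dirichlet, Student and Pareto distributions.

For given $D$ and $T$ we put $A_j(x)=T^{-1}(H_j(x))$. These sets form a definable family in $U$, and $\theta_\mu^j(x)=\int_{A_j(x)}\rho$.

### 2.2 The representation theorem

We first integrate out one variable.

**Lemma 2.3** *Let $X$ and $F:X\times I\to\mathbb R^q$ be bounded and definable, and let $r\ge1$. There are a bounded definable map $\tilde F:X\to\mathbb R^{\tilde q}$ and finitely many definable $C^r$ maps $(\tau_i,\Psi_i):\mathbb R^{\tilde q}\times\mathbb R\to\mathbb R\times\mathbb R^q$ such that, for all $x\in X$ and all continuous $w$,*

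$$\int_0^1w(t,F(x,t))\,dt=\sum_i\int_0^1w(\tau_i(y,u),\Psi_i(y,u))\,\partial_u\tau_i(y,u)\,du,\qquad y=\tilde F(x).$$

**Proof:**
Apply Theorem 2.1 to $F$. A cellular map whose cell has last factor $\{0\}$ contributes at most one point to each fibre $\{x\}\times I$, and we discard it. Write the remaining maps as

$$\phi_i(v,u)=(\chi_i(v),t_i(v,u)),\qquad i=1,\dots,N.$$

If $x$ lies in the image of $\chi_i$, put $v_i(x)=\chi_i^{-1}(x)$ and let $S_i(x)$ be the interval $t_i(v_i(x),I)$. Otherwise put $v_i(x)=0$ and $S_i(x)=\emptyset$. The intervals $S_i(x)$ cover $I$ up to finitely many points.

It remains to remove their overlaps. If $S_i(x)\ne\emptyset$, the interior of

$$\{u\in I\mid t_i(v_i(x),u)\notin S_1(x)\cup\dots\cup S_{i-1}(x)\}$$

consists of at most $N$ intervals. List them from left to right as $(a_{il}(x),b_{il}(x))$. Put $a_{il}(x)=b_{il}(x)=0$ for all unused pairs $i,l\le N$. These functions are definable.

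Let $\tilde F$ collect all $v_i,a_{il},b_{il}$. Using the same letters for the coordinates of $y$, and using the $C^r$ extensions, define

$$(\tau_{il},\Psi_{il})(y,u)=(t_i,F\circ\phi_i)\big(v_i,(1-u)a_{il}+ub_{il}\big).$$

For $y=\tilde F(x)$, the unused pairs have $\partial_u\tau_{il}=0$. The other maps $\tau_{il}(y,\cdot)$ are increasing and send $I$ onto disjoint intervals which cover $I$ up to finitely many points. They satisfy $\Psi_{il}(y,u)=F(x,\tau_{il}(y,u))$. The formula follows by substitution. □

**Proposition 2.4** *Let $(A(x))_{x\in X}$ be a definable family of subsets of $U=[0,1]^n$, with $X$ bounded, and let $r\ge1$. There are a bounded definable map $F:X\to\mathbb R^q$ and finitely many definable $C^r$ maps $\Phi_i:\mathbb R^q\times\mathbb R^n\to\mathbb R^n$ such that, for all $x\in X$ and all continuous $\rho:\mathbb R^n\to\mathbb R$,*

$$\int_{A(x)}\rho=\sum_i\int_U\rho(\Phi_i(F(x),u))\,\det D_u\Phi_i(F(x),u)\,du.$$

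**Proof:**
For $n=1$, the set $A(x)$ consists of a bounded number of intervals and points. Let $F$ list the endpoints $a_i,b_i$ of the intervals, padded with zeros, and take $\Phi_i=(1-u)a_i+ub_i$.

For $n>1$, apply the induction hypothesis to the sections $\{u'\mid(t,u')\in A(x)\}$, with parameter $(x,t)\in X\times I$. This gives maps $F'$ and $\Phi'_l$. By Fubini's theorem, $\int_{A(x)}\rho=\int_0^1w(t,F'(x,t))\,dt$, where

$$w(t,y')=\sum_l\int_{[0,1]^{n-1}}\rho(t,\Phi'_l(y',u'))\det D_{u'}\Phi'_l(y',u')\,du'.$$

Apply Lemma 2.3 to $F'$, let $F$ be the resulting map on $X$, and put

$$\Phi_{il}(y,u_1,u')=\big(\tau_i(y,u_1),\ \Phi'_l(\Psi_i(y,u_1),u')\big).$$

The Jacobian matrix of $\Phi_{il}$ in $(u_1,u')$ is block triangular. Its determinant is $\partial_{u_1}\tau_i\cdot\det D_{u'}\Phi'_l$, as required. □

**Theorem 2.5** *Assume (A), and fix $U,D,T$ and an integer $r\ge2$. There are finitely many definable $C^r$ maps $\chi:Q\to C$, called charts, such that the sets $\chi(I^m)$ cover $C$. With each chart comes a linear map $\rho\mapsto\Theta_\rho$ from $\mathcal C^0(U)$ to $C^1(Q,\mathbb R^d)$ with the following properties.*

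*(i) $\Theta^j_\rho(v)=\int_{A_j(\chi(v))}\rho$ for $v\in I^m$. For every $v\in Q$ there are measurable sets $A_j^v\subseteq D$ such that $\Theta^j_\rho(v)=\int_{A_j^v}\rho$ for all $\rho$.*

*(ii) $\|\Theta_\rho\|_\infty+\|D\Theta_\rho\|_\infty\le c\|\rho\|_\infty$ for a constant $c$.*

*(iii) If $\rho\in\mathcal C^k(U)$ and $k\le r-2$, then $\Theta_\rho$ extends to a $C^1$ map on $\mathbb R^m$ whose derivative is locally of class $\mathcal C^k$.*

*(iv) Let $W\subseteq U$ be definable. For $v\in Q$ and real coefficients $\mathbf c=(c_0,c_j,c_{jl})$, let $\nu_{v,\mathbf c}$ be the signed measure on $U$ that represents*

$$\rho\mapsto c_0\int_D\rho+\sum_jc_j\Theta^j_\rho(v)+\sum_{j,l}c_{jl}\,\partial_l\Theta^j_\rho(v).$$

*Then the set of $(v,\mathbf c)$ for which the restriction of $\nu_{v,\mathbf c}$ to $W$ is zero is definable.*

**Proof:**
Apply Proposition 2.4 to each family $A_j$, and combine the resulting parameter maps into one map $F$ on $C$. Apply Theorem 2.1 to $F$, replacing factors $\{0\}$ by dummy variables. This gives the charts, and $\chi(Q)\subseteq C$ because $C$ is closed.

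Substitute the extension of $F\circ\chi$ into the maps of Proposition 2.4. For each chart and each $j$ we obtain finitely many definable $C^r$ maps $\Phi:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$. For continuous $\rho$ on $\mathbb R^n$, put

$$\Theta^j_\rho(v)=\sum_\Phi\int_U\rho(\Phi(v,u))\det D_u\Phi(v,u)\,du,\qquad v\in\mathbb R^m. \tag{2}$$

The first claim of (i) holds by construction.

Let $J_{li}$ be the determinant of $D_u\Phi$ with its $i$-th column replaced by $\partial_{v_l}\Phi$. For smooth $\rho$, the form $\Phi^*(\rho\,dz_1\wedge\dots\wedge dz_n)$ is closed, so

$$\partial_{v_l}\big(\rho(\Phi)\det D_u\Phi\big)=\sum_{i=1}^n\partial_{u_i}\big(\rho(\Phi)J_{li}\big).$$

Integration over $U$ gives a boundary formula of the kind familiar for probability functions [21]:

$$\partial_l\Theta^j_\rho(v)=\sum_\Phi\sum_{i=1}^n\int_{[0,1]^{n-1}}\big[\rho(\Phi)J_{li}\big]_{u_i=0}^{u_i=1}\,du'. \tag{3}$$

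By locally uniform approximation, $\Theta_\rho$ is $C^1$ and (3) holds for all continuous $\rho$.

By the first claim of (i) and continuity, $\Theta_\rho|_Q$ depends only on $\rho|_U$. Extending $\rho$ from $U$ with the same supremum gives (ii). Extending it within $\mathcal C^k$ gives (iii), since (3) contains no derivative of $\rho$. By (ii) and duality, the map $v\mapsto 1_{A_j(\chi(v))}$ is Lipschitz from $I^m$ to $L^1(D)$. Its limits on the boundary of $Q$ are therefore indicator functions, which completes (i).

For (iv), note that by (2) and (3) the measure $\nu_{v,\mathbf c}$ is a finite sum of images of measures $\omega(u)\,du$. Each of these lives on a cube of dimension $e\in\{n,n-1\}$ and is mapped by a definable $C^1$ map $\Phi$. The weight $\omega$ is definable and vanishes wherever $\Phi$ is not an immersion of that cube.

By the area formula, the image measure has the density

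$$z\mapsto\sum_{u:\ \Phi(u)=z,\ \omega(u)\ne0}\frac{\omega(u)}{\operatorname{Jac}\Phi(u)}$$

with respect to the Hausdorff measure $\mathcal H^e$. The index set of this sum is discrete and definable, hence finite with uniformly bounded cardinality. The density is therefore definable jointly in $(v,\mathbf c,z)$.

Thus $\nu_{v,\mathbf c}=f_n\mathcal H^n+f_{n-1}\mathcal H^{n-1}$, where $f_e$ is definable and vanishes outside a definable set of dimension at most $e$. The two parts are mutually singular. So the measure vanishes on $W$ exactly when $\dim(W\cap\{f_e\ne0\})<e$ for both values of $e$, with $\dim\emptyset=-\infty$. This is a definable condition. □

## 3 Generic metric regularity of probabilistic constraints

### 3.1 Reduction to near-critical levels

Let $\mathbf 1=(1,\dots,1)$. The *modulus* $\kappa_\mu(p)$ is the infimum of all $a>0$ for which there is an $\varepsilon>0$ such that

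$$\text{(1) holds whenever }\ \|q-p\|_\infty\le\varepsilon\ \text{ and }\ x\in M_{p-\varepsilon\mathbf 1}(\mu). \tag{4}$$

It is finite if and only if the constraints are metrically regular at every point of $M_p(\mu)$.

Indeed, assume (4), and let $\|x-x^0\|\le\varepsilon/2$ and $\|q-p\|_\infty\le\varepsilon/2$, where $x^0\in M_p(\mu)$. If $x\notin M_{p-\varepsilon\mathbf 1}(\mu)$, the violation in (1) is at least $\varepsilon/2$, while the distance is at most $(1+a)\varepsilon/2$. So (1) holds near $x^0$ with constant $1+a$. The converse follows from a finite covering, because the compact sets $M_{p-\varepsilon\mathbf 1}(\mu)$ decrease to $M_p(\mu)$.

If $d=1$ and $\theta_\mu$ is differentiable at an interior point $x$ of $C$, then letting $q\downarrow\theta_\mu(x)$ in (1) shows that

$$\kappa_\mu(\theta_\mu(x))\ge1/\|\nabla\theta_\mu(x)\|. \tag{5}$$

For an upper bound we use the charts of Theorem 2.5. A *face* of $Q$ means a closed face of any dimension, including $Q$ itself. We write $\nabla_f$ for the gradient along a face $f$, which is zero if $f$ is a vertex.

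For $\delta\ge0$, let $\Delta_\delta(\rho)$ be the set of $p\in\mathbb R^d$ for which there are a chart, a face $f$, a point $v\in f$ and a vector $\lambda$ in the unit simplex of $\mathbb R^d$ with

$$\lambda_j(\Theta^j_\rho(v)-p_j)=0\quad(j=1,\dots,d),\qquad\|\nabla_f\langle\lambda,\Theta_\rho\rangle(v)\|\le\delta. \tag{6}$$

By compactness, these sets are closed and $\Delta_0(\rho)=\bigcap_{\delta>0}\Delta_\delta(\rho)$.

**Proposition 3.1** *Assume (A). Let $\mu$ have the continuous reference density $\rho$, and let $L$ be a common Lipschitz constant of the charts. If $\delta>0$ and $p\notin\Delta_\delta(\rho)$, then $\kappa_\mu(p)\le L/\delta$.*

**Proof:**
Choose $\varepsilon>0$ such that the closed max-norm ball of radius $3\varepsilon$ around $p$ misses $\Delta_\delta(\rho)$. Let $q$ and $x$ be as in (4), and write $x=\chi(v_0)$ with $v_0\in I^m$. Put $w(v)=\|(q-\Theta_\rho(v))_+\|_\infty$. Then

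$$w(v_0)=\|(q-\theta_\mu(x))_+\|_\infty\le2\varepsilon.$$

Let $v_1$ minimize $w+\delta\|\cdot-v_0\|$ on $Q$. We have $w(v_1)\le2\varepsilon$ and $\|v_1-v_0\|\le w(v_0)/\delta$.

Suppose that $t=w(v_1)>0$. Let $f$ be the face containing $v_1$ in its relative interior. The optimality condition on $f$ gives a vector $\lambda$ in the unit simplex, supported on the indices with $\Theta^j_\rho(v_1)=q_j-t$, such that $\|\nabla_f\langle\lambda,\Theta_\rho\rangle(v_1)\|\le\delta$. Hence $q-t\mathbf 1\in\Delta_\delta(\rho)$, contrary to the choice of $\varepsilon$.

Therefore $\Theta_\rho(v_1)\ge q$. Since $\theta_\mu\circ\chi$ is upper semicontinuous and equals $\Theta_\rho$ on $I^m$, we have $\theta_\mu\circ\chi\ge\Theta_\rho$ on $Q$. Thus $\chi(v_1)\in M_q(\mu)$, and $\|\chi(v_1)-x\|\le Lw(v_0)/\delta$. □

### 3.2 Almost all levels

We use two forms of Sard's theorem. Part (a) below is classical for $e\le l$ and is due to Bates [1] for $e>l$. Part (b) is due to Yomdin [24]; see also Chapter 9 of [25].

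**Theorem 3.2** *Let $G:\mathbb R^e\to\mathbb R^l$ be $C^1$, with $DG$ locally of class $\mathcal C^k$.*

*(a) If $k\ge e-l$, the values of $G$ at points where $DG$ is not surjective form a Lebesgue null set.*

*(b) Let $k>0$ and $h=\min\{e,l\}$. There is a constant $c$ such that the following holds for all $\varepsilon\in(0,1]$ and $\sigma_1\ge\dots\ge\sigma_h\ge0$. The values of $G$ at those points of $[0,1]^e$ where the $i$-th largest singular value of $DG$ is at most $\sigma_i$ for every $i$ can be covered by*

$$c\sum_{i=0}^h\sigma_1\cdots\sigma_i\ \varepsilon^{-i-(e-i)/(k+1)}$$

*balls of radius $\varepsilon$.*

**Theorem 3.3** *Assume (A), and let $\mu$ be tame of class $k$. Put $E=\{p\in(0,1)^d\mid\kappa_\mu(p)=\infty\}$.*

*(i) If $k\ge m-1$, then $E$ is a relatively closed null set. For every $p\in(0,1)^d\setminus E$, the constraints are metrically regular at all feasible points.*

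*(ii) If $k>m-1$, the upper box dimension of $E$ is at most $d-1+m/(k+1)$. Moreover, there is a constant $c$ such that*

$$\operatorname{vol}\{p\in(0,1)^d\mid\kappa_\mu(p)>t\}\le c\,t^{-(k+1-m)/k}\qquad\text{for all }t\ge1.$$

**Proof:**
The complement of $E$ is open by (4). Choose charts with $r\ge k+2$. By Proposition 3.1,

$$E\subseteq\Delta_0(\rho),\qquad\{\kappa_\mu>t\}\subseteq\Delta_{L/t}(\rho).$$

Let $p$ satisfy (6), and let $J$ be the support of $\lambda$. Let $G$ be the restriction of $(\Theta^j_\rho)_{j\in J}$ to the affine hull of $f$, and put $e=\dim f\le m$ and $l=|J|\ge1$. Then $p_J=G(v)$, and either $e<l$ or the $l$-th singular value of $DG(v)$ is at most $\sqrt d\,\delta$. Only finitely many maps $G$ occur, and their derivatives are locally of class $\mathcal C^k$ by Theorem 2.5(iii).

Since $e-l\le m-1$, part (i) follows from Theorem 3.2(a) and Fubini's theorem.

For (ii), let $\delta\le1$. Apply Theorem 3.2(b) with $\sigma_i$ a fixed large constant for $i<l$, and with $\sigma_l=\sqrt d\,\delta$ if $l\le e$. The $d-l$ free coordinates of $p$ contribute a factor of order $\varepsilon^{l-d}$. Hence $\Delta_\delta(\rho)\cap[0,1]^d$ is covered by

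$$c\big(\varepsilon^{1-d-m/(k+1)}+\delta\,\varepsilon^{-d-(m-1)/(k+1)}\big)$$

balls of radius $\varepsilon$. Taking $\delta=0$ gives the dimension bound. Taking $\varepsilon=\delta^{(k+1)/k}$ and multiplying by $\varepsilon^d$ bounds the volume by a multiple of $\delta^{(k+1-m)/k}$. This proves the tail estimate for $t\ge L$, and enlarging $c$ covers the remaining $t$. □

For measures that are tame of every class, $E$ has dimension at most $d-1$, and the tail estimate holds with every exponent below one. Since metric regularity is local, regularity at almost every level also holds for closed unbounded definable $C$: intersect $C$ with a sequence of balls.

The next result shows that the theorem is sharp in the simplest model of [11]. The construction adapts a known device for producing counterexamples to Sard's theorem, namely sums of Cantor sets of critical values ([10]; see also [22]).

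**Proposition 3.4** *Let $d=1$, $s=m$, $C=[-1,2]^m$, $H(x)=x+\mathbb R^m_-$ and $k>0$. Consider measures with independent components and a $\mathcal C^k$ density with support $C$.*

*(i) If $k<m-1$, there is such a measure for which $E$ contains an interval.*

*(ii) If $k>m-1$ and $0<m'<m$, there is such a measure for which $E$ has dimension at least $m'/(k+1)$, and $\operatorname{vol}\{\kappa_\mu\ge t\}\ge c\,t^{-(k+1-m')/k}$ with some $c>0$ along a sequence $t\to\infty$.*

**Proof:**
Let $0<a<1/2$ and $b=a^{k+1}$. Let $\Gamma\subseteq[0,1]$ be the Cantor set generated by the maps $t\mapsto at$ and $t\mapsto1-a+at$. Choose a $C^\infty$ function $\eta$ that is positive on $(a,1-a)$, zero elsewhere, and has integral $1-2b$.

For each composition $S$ of $l\ge0$ generating maps, put $h=a^{kl}\eta\circ S^{-1}$ on the gap $S((a,1-a))$. Put $h=0$ outside the gaps. These bumps have disjoint supports and uniformly bounded $\mathcal C^k$ norms, so $h\in\mathcal C^k(\mathbb R)$. Each bump of generation $l$ has mass $b^l(1-2b)$, so $\int h=1$. The primitive $\psi(t)=\int_0^th$ satisfies

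$$\psi(\Gamma)=\Big\{(1-b)\sum_{l\ge0}e_lb^l\ \Big|\ e_l\in\{0,1\}\Big\}.$$

On $[0,1]$, let the $i$-th component have the distribution function $\frac12\exp(2^{i-m-1}\psi)$, which stays below one. Distribute the remaining mass by smooth bumps that are positive on $(-1,0)$ and $(1,2)$. The product measure has a $\mathcal C^k$ density, and on $[0,1]^m$

$$\theta_\mu=2^{-m}\exp(2^{-m}\Sigma),\qquad\Sigma(x)=\sum_{i=1}^m2^{i-1}\psi(x_i).$$

The gradient vanishes on $\Gamma^m$, so $\theta_\mu(\Gamma^m)\subseteq E$ by (5). Furthermore,

$$\Sigma(\Gamma^m)=\Big\{(1-b)\sum_{l\ge0}e_lb^l\ \Big|\ e_l\in\{0,1,\dots,2^m-1\}\Big\}.$$

If $k+1<m$, choose $a$ so close to $1/2$ that $b\ge2^{-m}$. The last set is then the interval $[0,2^m-1]$, which proves (i).

For (ii), take $a=2^{-m/m'}$. Then $b<2^{-m}$, and $\Sigma(\Gamma^m)$ is a self-similar set with $2^m$ disjoint pieces of ratio $b$. Its dimension is $m'/(k+1)$.

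On the cubes of generation $l$ in the construction of $\Gamma^m$, we have $\|\nabla\theta_\mu\|=O(a^{kl})$. Their images under $\Sigma$ are $2^{ml}$ disjoint intervals of length $(2^m-1)b^l$. The total length is at least $a^{(k+1-m')l}$, and (5) gives the tail bound. □

Adding constraints with $H_j\equiv\mathbb R^s$ shows that the threshold and the exponents are optimal for every $d$.

### 3.3 A prescribed level

In applications the level is often fixed by a standard, and it is the measure that is uncertain. Some levels cannot be made regular by any change of density. The following definition identifies them.

**Definition 3.5** *A level $p\in(0,1)^d$ is resonant if there is a $\lambda\in\mathbb R^d_+\setminus\{0\}$ with*

$$p\in\operatorname{conv}\{\sigma\in\{0,1\}^d\mid\langle\lambda,\sigma-p\rangle=0\}.$$

The resonant levels lie in finitely many hyperplanes, which do not depend on the data. The vertex $\mathbf 1$ never belongs to the set in the definition, so resonance implies $\sum_j(1-p_j)\ge1$. In particular, no level is resonant when $d=1$.

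Let $\mu$ have the reference density $\rho$ on $U=[0,1]^n$, and fix $0<\varepsilon<\exp(-n)$. Let $\omega=(\omega_\gamma)_{\gamma\in\mathbb N_0^n}$ be independent random variables, uniformly distributed on $[-1,1]$. Put

$$\pi_\omega(u)=1+\varepsilon\sum_\gamma\omega_\gamma\frac{u^\gamma}{\gamma!},\qquad\rho_\omega=\frac{\rho\pi_\omega}{\int_D\rho\pi_\omega}. \tag{7}$$

The factor $\pi_\omega$ is positive and analytic on $U$. Let $\mu_\omega$ be the measure with reference density $\rho_\omega$ and the same $D$ and $T$. Such random perturbations are the usual way to express "almost every" in a function space [13].

**Theorem 3.6** *Assume (A). Let the reference density $\rho$ be Lipschitz with a definable (for instance, empty) zero set, and let $p\in(0,1)^d$ be nonresonant. Then $\kappa_{\mu_\omega}(p)<\infty$ for almost every $\omega$.*

**Proof:**
Choose charts with $r=3$. By Proposition 3.1, it suffices to show that $p\notin\Delta_0(\rho_\omega)$ almost surely. Fix a chart, a face $f$ and a nonempty set $J\subseteq\{1,\dots,d\}$. Call $\omega$ *bad* if (6) holds for $\rho_\omega$ with $\delta=0$, some $v\in f$ and some $\lambda$ with support $J$. We show that the bad $\omega$ form a null set.

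*Step 1: reduction to a scalar function.* For $y=(v,\lambda)\in f\times\mathbb R^J$ and $\zeta\in\mathcal C^0(U)$, put

$$\Lambda(y)[\zeta]=\sum_{j\in J}\lambda_j\Big(\Theta^j_{\rho\zeta}(v)-p_j\int_D\rho\zeta\Big).$$

If $\omega$ is bad, then at the corresponding point $y$ the function $\Lambda(\cdot)[\pi_\omega]$ vanishes, and so does its derivative along $f\times\mathbb R^J$.

We claim that the functional $\Lambda(y)$ is nonzero at such a point. By Theorem 2.5(i),

$$\Lambda(y)[\zeta]=\int_D\langle\lambda,\sigma(u)-p_J\rangle\,\rho(u)\zeta(u)\,du,\qquad\sigma(u)=(1_{A_j^v}(u))_{j\in J}.$$

If $\Lambda(y)=0$, then $\langle\lambda,\sigma(u)-p_J\rangle=0$ for almost all $u\in D$ with $\rho(u)>0$. By (6), we also have $\int_D\sigma\rho_\omega=p_J$. So $p_J$ is a convex combination of vectors $\sigma\in\{0,1\}^J$ with $\langle\lambda,\sigma-p_J\rangle=0$. Extend $\lambda$ by zeros, and extend these vectors by all possible zeros and ones. This shows that $p$ is resonant, a contradiction.

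*Step 2: a partition with constant rank.* Let $W=\{\rho>0\}$. For a signed measure $\nu$, the functional $\zeta\mapsto\int\rho\zeta\,d\nu$ is zero exactly when $\nu$ vanishes on $W$. By Theorem 2.5(iv), the relation

$$t\Lambda(y)+D\Lambda(y)w=0,$$

understood as an identity of functionals, is therefore definable in $(y,t,w)$. In particular, $Y=\{y\mid\Lambda(y)\ne0\}$ is definable.

For a definable $C^2$ manifold $S\subseteq Y$ and $y\in S$, put

$$\mathcal W_S(y)=\operatorname{span}\big(\{\Lambda(y)\}\cup\{D\Lambda(y)w\mid w\in T_yS\}\big).$$

Its dimension is a definable function of $y$. Hence it is locally constant outside a relatively closed definable subset of $S$ of smaller dimension. By induction on the dimension, $Y$ is a finite union of definable $C^2$ manifolds $S$ on each of which $\dim\mathcal W_S$ is constant.

Fix one of them, write this constant as $\ell+1$, and let $y_0\in S$. Polynomials are dense in $\mathcal C^0(U)$. So there is an $N$ such that restriction to polynomials of degree at most $N$ is injective on $\mathcal W_S(y_0)$. By lower semicontinuity of rank and constancy of $\dim\mathcal W_S$, this remains true on an open neighbourhood $O$ of $y_0$ in $S$.

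Countably many such neighbourhoods cover $S$. It is thus enough to prove that

$$B=\{\omega\mid\text{for some }y\in O,\text{ all functionals in }\mathcal W_S(y)\text{ vanish at }\pi_\omega\}$$

is null. This set is $\sigma$-compact in the product topology, hence measurable.

*Step 3: a dimension count.* Fix the coefficients $\omega_\gamma$ with $|\gamma|>N$. Then

$$\pi_\omega=\zeta_0+\sum_{i=1}^M\omega_i\zeta_i,$$

where $\zeta_1,\dots,\zeta_M$ form a basis of the polynomials of degree at most $N$. Define

$$G:O\to\mathbb R^{M+1},\qquad G(y)=(\Lambda(y)[\zeta_0],\dots,\Lambda(y)[\zeta_M]).$$

Each $\rho\zeta_i$ is Lipschitz, so $DG$ is locally Lipschitz by Theorem 2.5(iii). By the choice of $O$, we have $G(y)\ne0$, and

$$V(y)=\mathbb R\,G(y)+DG(y)(T_yS)$$

has dimension $\ell+1$ throughout $O$. Hence $\hat G=G/\|G\|$ has constant rank $\ell$, and $V(y)$ is spanned by $\hat G(y)$ and the range of $D\hat G(y)$.

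By the constant rank theorem, $\hat G$ maps a neighbourhood of any given point of $O$ onto an $\ell$-dimensional $C^1$ manifold. The tangent spaces of this manifold are the ranges of $D\hat G$. Take a small $\ell$-dimensional $C^2$ submanifold $S'$ through the given point, transversal to the kernel of $D\hat G$. For every $y$ near that point there is then a $y'\in S'$ with $\hat G(y)=\hat G(y')$, and so $V(y)=V(y')$.

On $S'$, the space $V(y')^\perp$ has a basis of $M-\ell$ vectors that depend on $y'$ in a Lipschitz way. It follows that

$$Z=\bigcup_{y\in O}V(y)^\perp$$

is covered by countably many locally Lipschitz images of sets $S'\times\mathbb R^{M-\ell}$. These sets have dimension $M$, so $Z$ is null in $\mathbb R^{M+1}$. Since $Z$ is a cone, its section by the hyperplane with first coordinate one is null in $\mathbb R^M$.

Finally, $\omega\in B$ implies $(1,\omega_1,\dots,\omega_M)\in Z$. By Fubini's theorem, $B$ is null. □

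For a topological form of genericity, continuity of the density is enough.

**Corollary 3.7** *Assume (A), fix $U,D,T$, and let $p$ be nonresonant. In the set of continuous reference densities, equipped with the supremum norm, there is an open dense subset on which the modulus at the level $p$ is locally bounded.*

**Proof:**
Use charts with $r=3$, and consider the densities $\rho$ with $p\notin\Delta_0(\rho)$. By Theorem 2.5(ii) and compactness, each has a neighbourhood on which $p\notin\Delta_\delta$ for a single $\delta>0$. This gives openness and, by Proposition 3.1, the local bound.

Positive Lipschitz densities are dense, and $\varepsilon$ in (7) may be arbitrarily small. Density therefore follows from the proof of Theorem 3.6. □

Two examples show that neither nonresonance nor the Lipschitz exponent in Theorem 3.6 can be weakened.

**Example 3.8** Let $p$ be resonant. Write it as a convex combination of $\sigma^1,\dots,\sigma^N\in\{0,1\}^d$, where $\langle\lambda,\sigma^i-p\rangle=0$ for some $\lambda\ge0$, $\lambda\ne0$. Take

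$$C=\{0=x_0\le x_1\le\dots\le x_N=1\},\qquad H_j(x)=\bigcup_{i:\ \sigma^i_j=1}[x_{i-1},x_i].$$

For every measure $\mu$ with a density on $[0,1]$, we have $\theta_\mu(x)=\sum_i\mu([x_{i-1},x_i])\sigma^i$. Choosing suitable quantiles shows that $M_p(\mu)\ne\emptyset$. On the other hand, $\langle\lambda,\theta_\mu\rangle\equiv\langle\lambda,p\rangle$, so $M_{p+t\mathbf 1}(\mu)=\emptyset$ for all $t>0$. Hence $\kappa_\mu(p)=\infty$ for every density.

**Example 3.9** *For every $\beta\in(0,1)$ there are a dimension $m$, semialgebraic data satisfying (A) with $d=1$, a positive $\mathcal C^\beta$ density on $[0,1]^2$ and a level $p$ such that, for all sufficiently small $\varepsilon$ in (7), $\kappa_{\mu_\omega}(p)=\infty$ for every $\omega$.*

The mechanism resembles Newhouse's persistent tangencies [16]. Choose $b$ with $b^\beta\ge3$ and $\eta:=b^{\beta-1}\le10^{-4}$, and an integer $m\ge6b^{1+\beta}$. The Weierstrass function

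$$w(t)=\sum_{l\ge1}b^{-\beta l}\sin(b^lt)$$

belongs to $\mathcal C^\beta$ and satisfies $|w|\le1/2$. Let $\rho(u)$ be proportional to $1+w(u_1)u_2$, with $D=U=[0,1]^2$ and $T$ the identity. Put

$$S_i^-=\Big[\frac{i-1}{2m},\frac i{2m}\Big],\qquad S_i^+=S_i^-+\frac12,\qquad C=[0,1]^m,$$

$$H(x)=\bigcup_{i=1}^m\big([0,x_i]\times S_i^+\big)\cup\big([x_i,1]\times S_i^-\big).$$

Then

$$\theta_{\mu_\omega}(x)=c_0+c_1\sum_{i=1}^mf_i(x_i),\qquad f_i(t)=\int_0^t(A_i+B_iw),$$

where

$$\big(A_i(t),B_i(t)\big)=4m\Big(\int_{S_i^+}-\int_{S_i^-}\Big)(1,u_2)\,\pi_\omega(t,u_2)\,du_2.$$

As $\varepsilon\to0$, we have $A_i\to0$ and $B_i\to1$ in $C^1$, while $c_0$ and $c_1$ tend to their unperturbed values $c_0^*$ and $c_1^*>0$. All these limits are uniform in $\omega$.

Put $\tau_l=b^{-(1+\beta)l}$. Take $\varepsilon$ so small that $|A_i|,|A_i'|,|B_i-1|,|B_i'|\le\tau_1/4$. We show that every $z\in[\frac34m\tau_1,\frac54m\tau_1]$ is the value of $\sum_if_i(x_i)$ at an interior critical point.

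First fix $i$ and omit it from the notation. The function

$$h_l(t)=\frac{A(t)}{B(t)}+\sum_{j=1}^lb^{-\beta j}\sin(b^jt)$$

has Lipschitz constant at most $2b^{(1-\beta)l}$. Start with $t_0=1/2$, and suppose for $l\ge1$ that $t_l$ is a zero of $h_l$. For every $l\ge0$ we then have

$$|h_l(t)|\le16\eta\,b^{-\beta(l+1)}\qquad\text{whenever }|t-t_l|\le8b^{-l-1}.$$

By the intermediate value theorem, this interval contains two zeros of $h_{l+1}$ at which $\cos(b^{l+1}t)$ is within $16\eta$ of $1$ and of $-1$, respectively. Either may be chosen as $t_{l+1}$.

Put $V_l=\int_0^{t_l}Bh_l$. Integration by parts in the last term of

$$V_{l+1}-V_l=\int_{t_l}^{t_{l+1}}Bh_l+b^{-\beta(l+1)}\int_0^{t_{l+1}}B(t)\sin(b^{l+1}t)\,dt$$

shows that $(V_{l+1}-V_l)/\tau_{l+1}$ is within $272\eta+\tau_1<1/4$ of $0$ or of $2$, according to the choice.

Now make these choices for all $i$ together. Put $R_l=z-\sum_iV_{i,l}$. We maintain

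$$\tfrac12m\tau_{l+1}\le R_l\le\tfrac32m\tau_{l+1},$$

which holds for $l=0$. Switch the $m$ choices one at a time from the first option to the second. The total increment moves from at most $\frac14m\tau_{l+1}$ to at least $\frac74m\tau_{l+1}$, in steps smaller than $3\tau_{l+1}$. So it can be brought within $3\tau_{l+1}$ of $R_l-m\tau_{l+2}$. Then

$$|R_{l+1}-m\tau_{l+2}|\le3\tau_{l+1}\le\tfrac12m\tau_{l+2},$$

which continues the induction.

The points $t_{i,l}$ converge to points $x_i\in(0,1)$ with $f_i'(x_i)=0$, and $\sum_if_i(x_i)=z$ because $R_l\to0$. Thus $p=c_0^*+c_1^*m\tau_1$ is an interior critical value of $\theta_{\mu_\omega}$ for every $\omega$, once $\varepsilon$ is small. It lies in $(0,1)$ since the density is positive. By (5), $\kappa_{\mu_\omega}(p)=\infty$.

## 4 Generic quadratic growth and stability

Besides metric regularity, the stability theorem of [11] for solutions requires quadratic growth. That growth holds after almost every linear change of the objective is a known consequence of Alexandrov's theorem (cf. [9]). We include the short argument, so that both hypotheses are obtained together.

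For an arbitrary probability measure $\nu$ on $\mathbb R^s$, put

$$\alpha(\mu,\nu)=\sup_{x\in C}\|\theta_\mu(x)-\theta_\nu(x)\|_\infty.$$

For $c\in\mathbb R^m$, let $\Psi_c(\nu)$ be the set of minimizers of $g_c=g+\langle c,\cdot\rangle$ on $M_p(\nu)$. We write $d_H$ for the Hausdorff distance.

**Theorem 4.1** *Assume (A). Let $g$ be Lipschitz on $C$, and suppose that $M_p(\mu)\ne\emptyset$ and $\kappa_\mu(p)<a<\infty$. Then there is a $\delta>0$ with the following properties.*

*(i) $d_H(M_p(\mu),M_p(\nu))\le a\,\alpha(\mu,\nu)$ whenever $\alpha(\mu,\nu)\le\delta$.*

*(ii) For almost every $c$, the set $\Psi_c(\mu)$ consists of one point $x_c$, and $g_c$ grows quadratically around $x_c$ on $M_p(\mu)$. Moreover, there is an $L_c>0$ such that*

$$d_H(\Psi_c(\mu),\Psi_c(\nu))\le L_c\,\alpha(\mu,\nu)^{1/2}\qquad\text{whenever }\alpha(\mu,\nu)\le\delta.$$

**Proof:**
Let $\delta$ be the number $\varepsilon$ in (4), and let $t=\alpha(\mu,\nu)\le\delta$. Then

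$$M_{p+t\mathbf 1}(\mu)\subseteq M_p(\nu)\subseteq M_{p-t\mathbf 1}(\mu).$$

Applying (4) with $q=p$ and with $q=p+t\mathbf 1$ proves (i).

The function $\varphi(c)=\min_{M_p(\mu)}g_c$ is concave and Lipschitz. By Alexandrov's theorem, it has a second order expansion at almost every $c$. At such a point, put $x_c=\nabla\varphi(c)$. There is a $K>0$ with

$$\varphi(c+e)\ge\varphi(c)+\langle x_c,e\rangle-K\|e\|^2\qquad\text{for all }e\in\mathbb R^m.$$

For $x\in M_p(\mu)$, the choice $e=(x_c-x)/(2K)$ gives

$$g_c(x)\ge\varphi(c+e)-\langle e,x\rangle\ge\varphi(c)+\frac{\|x-x_c\|^2}{4K}.$$

This proves uniqueness and quadratic growth.

The set $M_p(\nu)$ is compact and nonempty, so $\Psi_c(\nu)\ne\emptyset$. Let $x\in\Psi_c(\nu)$. By (i), there are $x'\in M_p(\mu)$ and $x''\in M_p(\nu)$ with $\|x'-x\|\le at$ and $\|x''-x_c\|\le at$. If $\ell$ is a Lipschitz constant of $g_c$, then

$$g_c(x')\le g_c(x)+\ell at\le g_c(x'')+\ell at\le\varphi(c)+2\ell at.$$

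Hence $\|x-x_c\|\le at+(8K\ell at)^{1/2}$, which proves (ii). □

Now let $\hat\mu_N$ be the empirical measure of $N$ independent observations from $\mu$. We write $P^*$ for outer probability and let the distance to an empty set be infinite.

**Corollary 4.2** *Assume (A), let $g$ be Lipschitz on $C$, and let $\mu$ be tame of class $m-1$. For every $p$ outside the null set $E$ with $M_p(\mu)\ne\emptyset$, the conclusions of Theorem 4.1 hold. For such $p$, almost every $c$ and all $\varepsilon>0$,*

$$\limsup_{N\to\infty}\frac1N\log P^*\big(d_H(\Psi_c(\mu),\Psi_c(\hat\mu_N))\ge\varepsilon\big)\le-2\min\{\delta^2,\varepsilon^4L_c^{-4}\}.$$

**Proof:**
The first statement follows from Theorem 3.3. For the second we argue as in [11]. By Theorem 4.1, the event in question implies $\alpha(\mu,\hat\mu_N)\ge\min\{\delta,\varepsilon^2L_c^{-2}\}$.

The sets $H_j(x)$ form a Vapnik–Chervonenkis class because they are uniformly definable [15]. The class is permissible because the graphs are closed and $C$ is compact. By [7], the probability that $\alpha(\mu,\hat\mu_N)>t$ is at most a polynomial in $N$ times $\exp(-2Nt^2)$. Letting $t$ increase to $\min\{\delta,\varepsilon^2L_c^{-2}\}$ gives the estimate. □

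Under the assumptions of Theorem 3.6, the same conclusions hold at the prescribed nonresonant level for almost every $\mu_\omega$ whose feasible set is nonempty.
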